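# Competitive Reinforcement of Divisible Ranked Objects: Pure Equilibrium Is Guaranteed Exactly for Convex Attention and Top-K Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several principals own entries in a list sorted by score, and each has a positive budget for raising its scores. An entry earns the attention of its position, given by a bounded non-increasing curve. Treating each principal's entries as a divisible distribution of scores, we find all the curves for which a pure equilibrium always exists. They are the convex curves and the top-$K$ lists. If the curve is strictly convex, all equilibria, including mixed and coarse correlated ones, agree on how many of the top $t$ positions each principal holds, for every $t$.

With indivisible entries the classification holds approximately. For the two families, some pure profile lets none of the $k$ principals gain more than $k$ times the top attention by deviating. For any other curve, stretched to fit the list, there are two-principal games in which the unavoidable gain grows linearly with the number of entries. For convex position weights we compute, in polynomial time, a pure profile with gain at most $k+4$ times the top weight.

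## 1 Introduction

Imagine that you run a record label, with 100 songs on a streaming service that sorts its chart by play count. You have money to buy plays, and so does a rival label of the same size. Is there a pair of spending plans that neither of you would want to revise after seeing the other's?

Treating the catalogues as divisible, the answer depends on how listeners' attention falls along the chart. If it falls quickly at first and then ever more slowly, such plans exist. They also exist if all that matters is being among the top 60. But suppose the top 30 songs get twice the attention of the next 30, and the rest get none. If the two labels are alone on the chart and start from zero with equal budgets, there are no such plans (see Section 3.2).

Ban and Tennenholtz [1] introduced this reinforcement problem for a single principal who maximizes average rank. They report that their original goal was the competitive game. They close by discussing two non-linear utilities, one in which a promotion is worth more near the top, and one in which the aim is to enter a top-hundred list. We show that, in the competitive game, these two kinds of utility are the only ones that guarantee a pure equilibrium.

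As in [1], a strategy is a distribution of scores. It describes the entries as they actually stand, so it is a *pure* strategy. When attention is non-linear, utility is not linear in this distribution, and a lottery over distributions cannot be replaced by its average. This is why existence can fail.

Our results allow any number of principals, any positive budgets, any initial score distributions with finite means, and a passive set of further entries.

- **Classification (Theorem 1).** With divisible entries, a bounded non-increasing attention curve guarantees a pure equilibrium if and only if it is convex or a top-$K$ list. No smoothness is assumed. Any other curve fails already for two identical principals, and even for approximate equilibrium.
- **Uniqueness (Theorem 2).** With divisible entries and a strictly convex curve, the ownership of the positions is the same in all coarse correlated equilibria. Under a lower bound on curvature, no-regret play approaches this ownership in all but a vanishing fraction of the rounds.
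- **Indivisible entries (Theorems 3 and 4).** The classification becomes a gap between bounded and linearly growing incentives to deviate. For convex position weights, a pure profile with incentive at most $k+4$ times the top weight is found in polynomial time.

Thus logarithmic, power-law and exponential position discounts guarantee equilibrium. Cutting such a discount off at the end of a page destroys the guarantee, and so does softening a top-$K$ list into an S-shaped curve.

### 1.1 Related Literature

With linear attention, two principals of equal size, zero initial scores and no other entries, our game is the General Lotto game, solved in [3, 8, 12, 17]. Later work adds pre-allocated resources [14, 20] and more players [10]. There the prize of each battlefield goes to its highest bid. Contests with general rank-order prizes are studied in [2, 13, 21], with one ranked performance per contestant. In all these models a player's expected prize is linear in its own distribution. To our knowledge, the prize curves that guarantee pure equilibrium for owners of many entries have not been characterized before.

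The top-$K$ case with zero initial scores is essentially Cox's observation [4] that the single non-transferable vote yields the d'Hondt apportionment. We only add initial scores and passive entries to it.

For convex curves we show that the game is *socially concave* in the sense of Even-Dar, Mansour and Nadav [5], and we use their averaging argument. Madmon et al. [11] applied that notion to randomized rankings with one document per publisher. Here it arises from deterministic sorting. Uniqueness of coarse correlated equilibrium in other contests is studied by Sandomirskiy and Wincelberg [18]. Our passage from approximate to exact equilibria follows Reny [15].

Section 2 defines the game. Section 3 gives the method, an example and two algorithms. Section 4 contains the theorems and their proofs, and Section 5 concludes.

## 2 The Problem

There are $k\ge1$ *principals*, numbered $1,\dots,k$, and a passive *complement*, numbered $0$. We call all of them *owners*. The initial scores of owner $j$ form a finite Borel measure $\mathbf a_j$ on $[0,\infty)$ with finite mean. Its mass $m_j$ is the number of $j$'s entries. Principals have positive mass, and the complement may be empty. Let $M=\sum_{j=0}^k m_j$.

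A measure $\nu$ of mass $m$ has a *tail* and a *score function*,
$$T_\nu(y)=\nu((y,\infty)),\qquad x_\nu(p)=\min\{y\ge0: T_\nu(y)\le p\}\quad(0<p\le m).$$
Thus $x_\nu(p)$ is the score of the $p$-th best entry. Write $r_j$ for the score function of $\mathbf a_j$.

Principal $i$ has a budget $B_i>0$. Its *strategies* are the measures $\nu_i$ of mass $m_i$ with
$$x_{\nu_i}\ge r_i,\qquad \int_0^{m_i}(x_{\nu_i}-r_i)\,dp\le B_i .$$
Equivalently, $T_{\nu_i}\ge T_{\mathbf a_i}$ and $\int (T_{\nu_i}-T_{\mathbf a_i})\,dy\le B_i$. So an average of strategies is a strategy. A *profile* is $\nu=(\nu_0,\dots,\nu_k)$ with $\nu_0=\mathbf a_0$.

As in [1], principals win ties against the complement. Ties among principals' entries are broken uniformly at random. Formally, a *place* is a pair $z=(y,\tau)\in[0,\infty)\times[0,2]$, and places are ordered lexicographically. An entry with score $y$ has $\tau$ uniform in $[1,2]$ if it belongs to a principal, and uniform in $[0,1]$ otherwise. This turns $\nu_j$ into an atomless measure on places, which we also call $\nu_j$.

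Let $G_j(z)$ be the $\nu_j$-mass of the places above $z$. It is linear in $\nu_j$. The *position* of $z$ is $G(z)=\sum_j G_j(z)$. We write $G_{-j}=G-G_j$, and $\nu_{-j}$ for the other owners' measures or their sum.

**Definition 1 (Utility).** An *attention curve* is a non-increasing, right-continuous function $w:[0,\infty)\to[0,\infty)$. Put $H=w(0)$ and $W(t)=\int_0^t w$. The utility of owner $j$ is
$$u_j(\nu)=\int w(G(z))\,d\nu_j(z).$$
The curve is a *top-$K$ list* if $w(t)=\alpha+\beta\,\mathbb 1[t<K]$ with $\alpha\ge0$ and $\beta,K>0$.

**Definition 2 (Equilibria).** A random profile $\nu$ is an *$\epsilon$-coarse correlated equilibrium* ($\epsilon$-CCE) if
$$\mathbb E\,u_i(\nu_i',\nu_{-i})\le \mathbb E\,u_i(\nu)+\epsilon$$
for every principal $i$ and every fixed strategy $\nu_i'$. If $\nu$ is deterministic, it is a *pure $\epsilon$-equilibrium*. We omit $\epsilon$ when it is $0$. Every mixed Nash equilibrium is a CCE.

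We consider two versions of the game.

- **Divisible version:** the game just defined. This is the default.
- **Integral version:** all initial distributions and strategies are sums of unit atoms, and $N=M$ is the number of entries. Position $t\in\{1,\dots,N\}$ then has weight $w_t=\int_{t-1}^t w$. Such a game may also be specified directly by its weights.

**Problem 1 (Stability Problem).** Call $w$ *stable* if every divisible game with attention curve $w$ has a pure equilibrium. Find all stable curves.

## 3 Method

### 3.1 Synopsis

A principal's own utility is awkward to analyze, because $\nu_i$ appears both inside $w$ and as the measure of integration. But total attention is fixed, so the principal may equally well minimize the attention of everyone else. In that quantity $\nu_i$ appears only inside $w$. If $w$ is convex, each principal therefore faces a convex problem.

A top-$K$ list is stable for a different reason. There is a threshold score at which the entries that the owners can afford exactly fill the list.

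For the converse, we examine a strategy that cannot be beaten in a symmetric game. The rival can copy it, advance its entries in one stretch of the ranking, and pay for this by retreating in another. Comparing small advances with small retreats shows that score must be an affine function of attention. Comparing a complete overtaking of a short stretch with a small retreat then forces convexity. The argument needs two separate stretches in which attention falls, and the top-$K$ lists are the non-constant curves that have only one.

### 3.2 A Numerical Example

Two principals have 100 divisible entries each, all with score $0$, and there is no complement.

*Convex attention.* Let the budgets be 200K and 100K, and let $w$ be convex and strictly decreasing. There is an equilibrium in which the first principal holds two thirds of every part of the top 150, and the second holds all other positions. Position $t<150$ carries a score proportional to $w(t)-w(150)$ (Example 1).

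*A top-60 list.* With the same budgets, the threshold is 5K. The principals raise 40 and 20 entries to it.

*Two tiers.* Let $w$ be $2$ on $[0,30)$, $1$ on $[30,60)$ and $0$ afterwards, and let both budgets be 150K. If each principal puts 15 entries at 7K and 15 at 3K, each earns 45. Either can instead put 21 entries at 7.1K and 9 at 0.1K. These take positions 1–21 and 52–60, and earn 51. By Proposition 6, every other profile also admits a profitable deviation.

### 3.3 Preliminaries

The measures on places are atomless, so under $\sum_j\nu_j$ the position $G$ is distributed as Lebesgue measure on $[0,M]$. Hence
$$\sum_{j=0}^k u_j(\nu)=W(M).\tag{1}$$
Also, $G$ takes every value in $(0,M)$, and all the $G_j$ are monotone in the same direction. So $G_j=P_j\circ G$ for non-decreasing 1-Lipschitz functions $P_j$ on $[0,M]$.

**Definition 3 (Ownership).** The *ownership* of a profile is $(P_0,\dots,P_k)$. Here $P_j(t)$ is the mass of $j$'s entries among the top $t$ positions. The *distance* between two profiles is
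$$D(\nu,\tilde\nu)=\max_{j,t}|P_j(t)-\tilde P_j(t)|.$$

Since $u_j=\int w\,dP_j$, ownership determines the utilities.

Let $q_j(p)$ be the mass of other owners' entries with score at least $x_{\nu_j}(p)$. The position of $j$'s $p$-th entry is at most $p+q_j(p)$, so
$$u_j(\nu)\ge\int_0^{m_j}w(p+q_j(p))\,dp.\tag{2}$$
Equality holds for the complement, which loses all ties, and for a principal whose score distribution has no atoms.

**Lemma 1.** Let $w$ be any attention curve and $\delta\ge0$.

1. Suppose two profiles satisfy $\tilde G\ge G-\delta$ everywhere. If $\tilde\nu_j=\nu_j$ for all $j\in S$, then $\sum_{j\in S}u_j(\tilde\nu)\le\sum_{j\in S}u_j(\nu)+H\delta$.
2. If $T_{\tilde\nu_i}\ge T_{\nu_i}-\delta$ everywhere, then $u_i(\tilde\nu_i,\nu_{-i})\ge u_i(\nu)-H\delta$.

*Proof.* In part 1, the gain of $S$ is at most $\int_0^M[w((t-\delta)^+)-w(t)]\,dt\le H\delta$. In part 2, $G_i(y,\tau)$ is a fixed convex combination of $\nu_i((y,\infty))$ and $\nu_i([y,\infty))$, so $\tilde G_i\ge G_i-\delta$. Apply part 1 to all owners other than $i$, and use (1). ∎

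**Definition 4 (Grid).** Fix $n$. Split principal $i$'s entries, in decreasing order of initial score, into $n$ blocks of equal mass. Put $\beta_i=B_i/(m_in)$. A *grid strategy* raises a fraction $y_{bl}$ of every part of block $b$ by $l\beta_i$, for $l=0,\dots,n^2$, where
$$y\ge0,\qquad \sum_l y_{bl}=1\ \text{ for all } b,\qquad \sum_{b,l}l\,y_{bl}\le n^2 .$$
The last inequality is the budget constraint. The vectors $y$ form a polytope, and the strategy is linear in $y$.

**Definition 5 (Rounding).** Let $\mathbf a_i$ be a sum of unit atoms. The *rounding* of a divisible strategy $\nu_i$ gives entry $b\in\{1,\dots,m_i\}$ the score $\lim_{p\uparrow b}x_{\nu_i}(p)$.

On $(b-1,b)$ this score lies between $r_i$ and $x_{\nu_i}$. So the rounding is an integral strategy, and its tail lies between $T_{\nu_i}-1$ and $T_{\nu_i}$.

### 3.4 Threshold Algorithm

**Algorithm 1.** The input is a divisible game with a top-$K$ list, where $K<M$.

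1. For $y\ge0$ define the largest mass that principal $i$ can bring to a score of at least $y$,
$$\mathrm{CAP}_i(y)=\max\Big\{p\le m_i:\int_0^p(y-r_i(s))^+ds\le B_i\Big\},$$
and put $\mathrm{CAP}=\sum_{i\ge1}\mathrm{CAP}_i$.
2. Let $y^*=\inf\{y\ge0:\mathrm{CAP}(y)+\mathbf a_0((y,\infty))\le K\}$.
3. Each principal $i$ takes its best $\mathrm{CAP}_i(y^*)$ entries, and raises to $y^*$ those that are below it.

### 3.5 Gradient Algorithm

For convex $w$, let $\omega\ge0$ be minus the right derivative of $w$. Define
$$\Phi_i(z)=\int_{z'<z}\omega(G(z'))\,d\nu_{-i}(z')\in[0,H].$$
This is the cumulative distribution of the other owners' entries, each weighted by the slope of attention at its position. It takes the role that the complement's c.d.f. has in [1].

**Algorithm 2.** The input is an integral game with rational data and *convex weights*: $w_1\ge\dots\ge w_N\ge0$, $w_1>0$, and $w_t-w_{t+1}$ is non-increasing.

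1. Let $w$ be piecewise linear with $w(t-1)=w_t$, and constant beyond $N-1$. Then $w$ is convex and $H=w_1$.
2. Give principal $i$ the grid with $n=m_i$. Start with no reinforcement, and set $\eta=1/(8kN^3H)$.
3. Repeat the following for $64k^2N^4$ rounds, for all principals simultaneously.
   - Let $v_{bl}$ be the average of $\Phi_i(y,\tau)$ over $\tau\in[1,2]$, at the score $y$ of entry $b$ raised by $l\beta_i$.
   - Add $\eta v$ to the current grid vector, and project the result onto the grid polytope.
4. Average each principal's strategies over the rounds, and output the roundings.

## 4 Analysis and Proof of Method

### 4.1 Top-K Lists

**Proposition 1.** Every top-$K$ list is stable.

*Proof.* If $K\ge M$, every profile is an equilibrium. Otherwise we show that Algorithm 1 gives one.

The cost $\int_0^p(y-r_i)^+$ is continuous in $(p,y)$, so $\mathrm{CAP}_i$ is upper semicontinuous. The cost is convex in $p$ and vanishes at $p=0$, so it is strictly below $B_i$ for $p<\mathrm{CAP}_i(y)$. Hence $\mathrm{CAP}_i$ is also lower semicontinuous. Moreover $\mathrm{CAP}_i(0)=m_i$, and $\mathrm{CAP}_i(y)\to0$ as $y\to\infty$. Therefore $y^*$ is finite and
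$$\mathrm{CAP}(y^*)+\mathbf a_0((y^*,\infty))\le K\le \mathrm{CAP}(y^*)+\mathbf a_0([y^*,\infty)).\tag{3}$$

No strategy of $i$ has more than $\mathrm{CAP}_i(y^*)$ mass at scores $\ge y^*$. By the left side of (3), a principal who follows the algorithm holds at least $\mathrm{CAP}_i(y^*)$ of the top $K$, whatever the others do.

In any profile, the principals together hold at most $\mathrm{CAP}(y^*)$ of the top $K$. This is clear if all their entries in the top $K$ have scores $\ge y^*$. Otherwise all complement entries with scores $\ge y^*$ are in the top $K$, and the right side of (3) applies. So when the others follow the algorithm, $i$ cannot hold more than $\mathrm{CAP}_i(y^*)$. ∎

### 4.2 Convex Curves

**Proposition 2.** Let $w$ be convex. Then each $u_j$ is convex in $\nu_{-j}$, and each $u_i$ is concave in $\nu_i$. Moreover,
$$u_i(\tilde\nu_i,\nu_{-i})\le u_i(\nu)+\int\Phi_i\,d(\tilde\nu_i-\nu_i).\tag{4}$$

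*Proof.* We have $u_j=\int w(G_j+G_{-j})\,d\nu_j$, and $G_{-j}$ is linear in $\nu_{-j}$. This gives convexity. By (1),
$$u_i=W(M)-\int w(G_i+G_{-i})\,d\nu_{-i},$$
which is concave in $\nu_i$. The tangent inequality for $w$ bounds the gain from $\tilde\nu_i$ by $\int(\tilde G_i-G_i)\,\omega(G)\,d\nu_{-i}$. Fubini's theorem turns this into (4). ∎

The next two propositions hold for every attention curve.

**Proposition 3.** For every strategy $\nu_i$ there is a grid strategy that earns at least $u_i(\nu_i,\nu_{-i})-3Hm_i/n$ against every $\nu_{-i}$.

*Proof.* Let $\rho_b$ be the average of $x_{\nu_i}-r_i$ over block $b$. Then $\sum_b\rho_b\le n^2\beta_i$. Put $l_b=\lceil\rho_{b+1}/\beta_i\rceil$ for $b<n$, and $l_n=0$. So $l_b\le n^2$ and $\sum_b l_b\le n^2+n$. Raise a fraction $n/(n+1)$ of block $b$ by $l_b\beta_i$, and leave the rest. This is a grid strategy.

A raised entry of block $b$ has a score at least the average of $x_{\nu_i}$ over block $b+1$. That is at least every value of $x_{\nu_i}$ on block $b+2$. So the new tail falls short of $T_{\nu_i}$ by at most $2m_i/n+m_i/(n+1)$. Apply Lemma 1. ∎

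**Proposition 4.** If a divisible game has a pure $\epsilon$-equilibrium for every $\epsilon>0$, it has a pure equilibrium.

*Proof.* Let $\nu^n$ be pure $\epsilon_n$-equilibria with $\epsilon_n\to0$. The mean scores are bounded. So along a subsequence the score distributions converge weakly to some $\nu$, and $u_j(\nu^n)\to u_j^\infty$ for each $j$. The constraints on strategies are preserved by weak limits, so $\nu$ is a profile.

Fix a deviation $\nu_i'$ and $\eta\in(0,1)$. Take $(1-\eta)\nu_i'+\eta\mathbf a_i$, and add to each score an independent uniform amount in $[0,\eta B_i/m_i]$. The result $\mu$ is a strategy without atoms. By Lemma 1,
$$u_i(\mu,\nu_{-i})\ge u_i(\nu_i',\nu_{-i})-H\eta m_i .$$

For $\mu$, (2) is an equality, and $q_i^n(p)\to q_i(p)$ for almost every $p$. The function $p+q_i(p)$ is strictly increasing, so it meets the discontinuities of $w$ for only countably many $p$. By bounded convergence, $u_i(\mu,\nu^n_{-i})\to u_i(\mu,\nu_{-i})$. Hence $u_i^\infty\ge u_i(\mu,\nu_{-i})$. Letting $\eta\to0$ gives
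$$u_i^\infty\ge\sup_{\nu_i'}u_i(\nu_i',\nu_{-i})\ge u_i(\nu).\tag{5}$$

For the complement, (2) is also an equality, and weak convergence gives $\limsup q_0^n(p)\le q_0(p)$. By right-continuity of $w$ and Fatou's lemma, $u_0^\infty\ge u_0(\nu)$.

Both $\sum_j u_j^\infty$ and $\sum_j u_j(\nu)$ equal $W(M)$. So equality holds throughout (5). ∎

**Corollary 1.** Every convex attention curve is stable.

*Proof.* A game has a pure equilibrium if its strategy sets are compact convex subsets of Euclidean spaces and its utilities are continuous and concave in the player's own strategy [16]. The game restricted to grid strategies is continuous by Lemma 1, and concave by Proposition 2. By Proposition 3, its equilibrium is a pure $(3HM/n)$-equilibrium of the full game. Apply Proposition 4. ∎

We shall also need the averaging argument of [5], keeping track of the slack in Jensen's inequality.

**Proposition 5.** Let $w$ be convex, and let $\nu$ be an $\epsilon$-CCE with mean $\bar\nu=\mathbb E\nu$. Put
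$$g_j=\mathbb E\,u_j(\bar\nu_j,\nu_{-j})-u_j(\bar\nu),\qquad j=0,\dots,k.$$
Then $g_j\ge0$, $\sum_jg_j\le k\epsilon$, and $\bar\nu$ is a pure $k\epsilon$-equilibrium. The same holds in the game restricted to grid strategies.

*Proof.* Convexity gives $g_j\ge0$. Let $d_j=\mathbb E\,u_j(\nu)-u_j(\bar\nu)$. These numbers sum to $0$, by (1). We have $d_0=g_0$, and the deviation $\bar\nu_i$ shows that $d_i\ge g_i-\epsilon$. Summing gives $\sum_j g_j\le k\epsilon$. Omitting one principal from the sum gives $d_i\le(k-1)\epsilon$. So for any $\nu_i'$,
$$u_i(\nu_i',\bar\nu_{-i})\le\mathbb E\,u_i(\nu_i',\nu_{-i})\le\mathbb E\,u_i(\nu)+\epsilon\le u_i(\bar\nu)+k\epsilon .\qquad∎$$

### 4.3 All Other Curves

Let $\Gamma_m$ be the divisible game with two principals of mass $m$, zero initial scores, equal budgets $B$ and no complement. The value of $B$ is immaterial, since scores can be rescaled.

**Proposition 6.** If $\Gamma_m$ has a pure equilibrium, then on $(0,2m)$ the curve $w$ is either convex or constant except for a single jump.

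*Proof.* The game is symmetric and constant-sum, and either principal obtains $W(2m)/2$ by copying the other. So against an equilibrium strategy, no strategy earns more than
$$W(2m)/2=\int_0^mw(2q)\,dq .$$
Let $x$ be the score function of such a strategy. Raising its scores does not help the rival (Lemma 1), so we may assume that $\int x=B$.

Define measures $\kappa$ on $(0,m]$ and $\pi$ on $(0,m)$ by
$$\kappa((p,m])=x(p),\qquad \pi((p,p'])=w(2p)-w(2p').$$
They record where scores fall and where attention falls. The measure $\kappa$ is non-zero and finite away from $0$, and $\pi$ is finite.

If the support of $\pi$ in $(0,m)$ has at most one point, we are done. Otherwise fix open intervals $I_1,I_2$ of positive $\pi$-measure, with disjoint closures inside $(0,m)$. Every sufficiently short interval misses one of them. A monotone function is differentiable almost everywhere, so we may choose their left endpoints $c_1,c_2$, and a constant $C_1>0$, such that
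$$\pi((c_l,c_l+\delta))\le C_1\delta\qquad\text{for all }\delta>0,\ l=1,2.\tag{6}$$

*Step 1: the rival's moves.* Let $\varphi:(0,m)\to(0,m]$ be non-decreasing, with $\int x(\varphi(q))\,dq<B$. For small $\eta>0$, the rival can give its $q$-th entry the score $x(\varphi(q))+\eta$. At most $\varphi(q)$ opposing entries reach that score. By (2),
$$\int_0^m w(q+\varphi(q))\,dq\le\int_0^m w(2q)\,dq.\tag{7}$$

Start from $\varphi(q)=q$. On an interval $I=(c,d)$ with $0<c<d\le m$, an *advance* by $\delta$ sets $\varphi(q)=\max(q-\delta,c)$. A *retreat* by $\delta$ sets $\varphi(q)=\min(q+\delta,d)$. Write $I^+=(c,d]$. By Fubini's theorem:

- An advance costs an additional $\int_I\min(\delta,d-p)\,d\kappa(p)$.
- A retreat saves $\int_{I^+}\min(\delta,p-c)\,d\kappa(p)$.
- An advance raises the left side of (7) by $\int_I\min(\delta/2,\,p-c,\,d-p)\,d\pi(p)$, and a retreat lowers it by the same amount.

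For instance, the gain of an advance is $\int_I\pi\big((\tfrac{q+\varphi(q)}2,q]\big)\,dq$. A point $p\in I$ is counted in it exactly when $p\le q<\min(p+\delta/2,\,2p-c,\,d)$.

Moves on disjoint intervals can be combined, and their effects add. So (7) gives the following rule.

> (R) If a retreat saves strictly more than an advance on a disjoint interval costs, then the gain of the advance is at most the loss of the retreat.

*Step 2: $\kappa$ is proportional to $\pi$.* For disjoint intervals $I,J$ as above, we claim that
$$\pi(I)\,\kappa(J^+)\le\pi(J)\,\kappa(I).\tag{8}$$
We may assume $\kappa(J^+)>0$. Take $\theta>\kappa(I)/\kappa(J^+)$. Advance by $\delta$ on $I$, and retreat by $\theta\delta$ on $J$. As $\delta\to0$, the cost, saving, gain and loss, divided by $\delta$, tend respectively to
$$\kappa(I),\qquad\theta\kappa(J^+),\qquad\pi(I)/2,\qquad\theta\pi(J)/2 .$$
So (R) gives $\pi(I)\le\theta\pi(J)$, and (8) follows.

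Fix $p\in(0,m]$. Apply (8) to $J=(p-\eta,p)$, with $I$ one of $I_1,I_2$ that misses $J$. As $\eta\to0$ we have $\pi(J)\to0$, while $\kappa(J^+)\ge\kappa(\{p\})$. Hence $\kappa$ has no atoms.

Exchanging $I$ and $J$ now makes (8) an equality. So $I_1$ and $I_2$ have the same ratio $\rho=\kappa(I_l)/\pi(I_l)$, and $\kappa(J)=\rho\,\pi(J)$ for every sufficiently short $J$. Therefore $\kappa=\rho\pi$. Since $\kappa\ne0$, we have $\rho>0$, and $\pi$ has no atoms either. In particular, $w$ is continuous on $(0,2m)$.

*Step 3: overtaking a short stretch.* Let $J_c=(c,c+h)\subset(0,m)$, with $h$ small. An advance by $h$ on $J_c$ costs $\rho A$, where
$$A=\int_{J_c}(c+h-p)\,d\pi(p)\le h\,\pi(J_c).$$
Its gain is $\int_{J_c}\min(p-c,c+h-p)\,d\pi(p)$.

Choose $I_l$ disjoint from $J_c$. By (6), a retreat by $\delta$ on $I_l$ saves at least $\rho\delta(\pi(I_l)-C_1\delta)$, and it loses at most $\delta\pi(I_l)/2$. If $A>0$, take
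$$\delta=\frac{A}{\pi(I_l)}+\frac{5C_1A^2}{\pi(I_l)^3}.$$
For small $h$ we have $\delta\le2A/\pi(I_l)$, so the saving exceeds $\rho A$. By (R), the gain is at most $A/2+C_2A^2$, where $C_2$ does not depend on $c$ or $h$. This bound also holds if $A=0$, because then $\pi(J_c)=0$.

With $\Lambda(s)=\min(s,1-s)-(1-s)/2$, we conclude that
$$h\int_{J_c}\Lambda\Big(\frac{p-c}h\Big)\,d\pi(p)\le C_2\,h^2\,\pi(J_c)^2.\tag{9}$$

*Step 4: convexity.* Let $\psi\ge0$ be smooth, with compact support in $(0,m)$. Multiply (9) by $\psi(c)$ and integrate over $c$. Since $\int_0^1\Lambda=0$ and $\int_0^1s\Lambda(s)\,ds=1/24$, the left side becomes
$$h^2\int\!\!\int_0^1\psi(p-hs)\Lambda(s)\,ds\,d\pi(p)=-\frac{h^3}{24}\int\psi'\,d\pi+O(h^4).$$
Since $\int\pi(J_c)\,dc\le hH$, the right side is at most $C_2h^3H\,\|\psi\|_\infty\sup_c\pi(J_c)$. This is $o(h^3)$, because $\pi$ is finite and atomless. Letting $h\to0$, and integrating by parts,
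$$\int\psi''(p)\,w(2p)\,dp=\int\psi'\,d\pi\ge0 .$$
So on $(0,2m)$ the continuous function $w$ has a non-negative distributional second derivative. It is therefore convex there. ∎

This completes the solution of Problem 1.

**Theorem 1.** An attention curve is stable if and only if it is convex or a top-$K$ list. If it is neither, then for every sufficiently large $m$ there is an $\epsilon_m>0$ such that $\Gamma_m$ has no pure $\epsilon_m$-equilibrium.

*Proof.* Proposition 1 and Corollary 1 give sufficiency. Suppose $w$ is neither convex nor a top-$K$ list. It is continuous at $0$, so for all large $m$ its restriction to $(0,2m)$ is neither convex nor a single jump. By Proposition 6, $\Gamma_m$ has no pure equilibrium. Proposition 4 supplies $\epsilon_m$. ∎

### 4.4 Uniqueness

Proposition 5 will show that each entry has an almost deterministic mass of rival entries above it. The next proposition, which does not involve $w$, shows that this determines the ownership.

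**Proposition 7.** For two profiles $\nu,\tilde\nu$ put $h_j=G_j-\tilde G_j$, $h=\sum_jh_j$, $h_{-j}=h-h_j$, and
$$\Delta=\sum_{j=0}^k\int|h_{-j}|\,d(\nu_j+\tilde\nu_j).$$
Then $D(\nu,\tilde\nu)\le4k\sqrt\Delta$.

*Proof.* As in Section 3.3, all the $G_j$ and $\tilde G_j$ are non-decreasing 1-Lipschitz functions of $s=G+\tilde G\in[0,2M]$, and they vanish at $s=0$. In this variable, $\Delta=\sum_j\int|h_{-j}|\,(dG_j+d\tilde G_j)$.

Fix $e>\sqrt\Delta$, and let $Q=h^2-\sum_jh_j^2$. Since $dQ=2\sum_jh_{-j}\,dh_j$, we have
$$|Q|<2e^2\quad\text{everywhere}.\tag{10}$$

We first claim that, at any $s$ and for owners $l\neq j$,
$$|h_l|\ge\max(|h_j|,3e)\ \Longrightarrow\ |h_{-j}|>e.\tag{11}$$
Otherwise $|h_{-j}|\le|h_l|/3$, and so
$$Q\le h_{-j}(h_{-j}+2h_j)-h_l^2\le\tfrac79h_l^2-h_l^2\le-2e^2,$$
contrary to (10).

Next let $f=\min(|h_l|,|h_j|)$. At almost every $s$, the number $|f'|$ equals $|h_l'|$ or $|h_j'|$, for an index that attains the minimum. Where $f>3e$, (11) applies with that index in the role of $j$. Hence $e\int_{\{f>3e\}}|f'|\,ds\le\Delta<e^2$. Since $f(0)=0$,
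$$\min(|h_l|,|h_j|)\le4e\quad\text{everywhere}.\tag{12}$$

Now fix $t$, and choose $s_1,s_2$ with $G(s_1)=t=\tilde G(s_2)$. By symmetry assume $s_1\le s_2$. The numbers
$$d_j=P_j(t)-\tilde P_j(t)=G_j(s_1)-\tilde G_j(s_2)$$
sum to zero.

Suppose that $d_l>4e$ for some $l$. On $[s_1,s_2]$ we have $h_l\ge d_l>4e$. By (12) and (11), $|h_{-j}|>e$ there for all $j\ne l$. So $\tilde G_{-l}$ increases by at most $\Delta/e<e$ on this interval. At $s_1$ it follows that
$$h_{-l}=-d_l+\tilde G_{-l}(s_2)-\tilde G_{-l}(s_1)<-3e,\qquad h=t-\tilde G(s_1)\ge0 .$$
Then $Q\le h^2-h_l^2=h_{-l}(h+h_l)<-12e^2$, contrary to (10).

Thus all $k+1$ numbers $d_j$ are at most $4e$. As they sum to zero, each is at least $-4ke$. Let $e\downarrow\sqrt\Delta$. ∎

For $\gamma>0$, call $w$ *$\gamma$-curved* if $H>0$ and $w(t)-\gamma Ht^2/(2M^2)$ is convex on $[0,M]$.

**Theorem 2.** Let $w$ be convex, and let $\nu^*$ be a pure equilibrium of a divisible game.

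1. If $w$ is strictly convex on $[0,M]$, every CCE almost surely has the same ownership as $\nu^*$.
2. If $w$ is $\gamma$-curved, every $\epsilon$-CCE $\nu$ satisfies
$$\frac{\mathbb E\,D(\nu,\nu^*)}M\le36k^2\Big(\frac{\epsilon}{\gamma HM}\Big)^{1/8}.\tag{13}$$

*Proof.* Rescale so that $M=H=1$. Let $\nu$ be an $\epsilon$-CCE. Let $\mu$ equal $\nu$ or $\nu^*$ according to an independent fair coin. Then $\mu$ is an $(\epsilon/2)$-CCE. With $\bar\mu=\mathbb E\mu$, the triangle inequality gives
$$\mathbb E\,D(\nu,\nu^*)\le\mathbb E\,D(\nu,\bar\mu)+D(\nu^*,\bar\mu)=2\,\mathbb E\,D(\mu,\bar\mu).\tag{14}$$

Use the notation of Proposition 7 for the pair $\mu,\bar\mu$, and write $\bar G$ for the position function of $\bar\mu$. At each place, $h_{-j}$ has mean zero. Put
$$Y_j=\int h_{-j}^2\,d\bar\mu_j,\qquad V=\sum_j\mathbb E\,Y_j\le1 .$$
The gaps of Proposition 5 are
$$g_j=\int\mathbb E\big[w(\bar G+h_{-j})-w(\bar G)\big]\,d\bar\mu_j,$$
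and they sum to at most $k\epsilon/2$. In part 1 we have $\epsilon=0$, so strict convexity gives $V=0$. In part 2 we have $g_j\ge\frac\gamma2\mathbb E\,Y_j$, so $V\le k\epsilon/\gamma$.

It remains to bound $\Delta$ in terms of $V$. This needs care, since $\mu_j$ may be correlated with $h_{-j}$. Fix $\delta\in(0,1]$. Cut the places into at most $2/\delta$ intervals, on each of which $\bar G$ varies by at most $\delta$. Call a place *$j$-interior* if its interval has $\bar\mu_j$-mass at least $\delta^2$ on each side of it.

The remaining places form a deterministic set of $\bar\mu_j$-mass at most $4\delta$. Since $|h_{-j}|\le1$, they contribute at most $8\delta$ to $\mathbb E\int|h_{-j}|\,d(\mu_j+\bar\mu_j)$.

Let $z$ be $j$-interior. By monotonicity of $G_{-j}$, we have $h_{-j}\ge h_{-j}(z)-\delta$ at the lower places of its interval, and $h_{-j}\le h_{-j}(z)+\delta$ at the higher ones. Therefore $Y_j\ge\delta^2\big((|h_{-j}(z)|-\delta)^+\big)^2$, that is,
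$$|h_{-j}(z)|\le\delta+\sqrt{Y_j}/\delta .$$

The measure $\mu_j+\bar\mu_j$ has mass $2m_j$, and $\mathbb E\sqrt{Y_j}\le\sqrt V$. Summing over $j$,
$$\mathbb E\,\Delta\le8(k+1)\delta+2\delta+2\sqrt V/\delta .$$
Take $\delta=V^{1/4}$, or let $\delta\to0$ if $V=0$. Then $\mathbb E\,\Delta\le20kV^{1/4}$. By Proposition 7 and (14),
$$\mathbb E\,D(\nu,\nu^*)\le36k^{3/2}V^{1/8},$$
which proves both parts. ∎

**Corollary 2.** Let a divisible game with a convex, $\gamma$-curved attention curve be played repeatedly. Suppose every principal's average regret against its best fixed strategy is at most $o(1)$. Then, for each $\delta>0$, the fraction of rounds whose profile is at distance more than $\delta$ from $\nu^*$ tends to zero.

*Proof.* The profile of a uniformly random past round is an $o(1)$-CCE. Apply (13) and Markov's inequality. ∎

### 4.5 Integral Games and Running Time

Rescaling the argument of $w$ preserves $H$ and both stable families. So the first two parts of the next theorem can be compared directly.

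**Theorem 3.**

1. If $w$ is convex or a top-$K$ list, every integral game with curve $w$ has a pure $kH$-equilibrium.
2. If $w$ is neither, there are $m,c>0$ with the following property for every $n$. The integral game with two principals of $n$ entries each, zero initial scores, equal budgets, no complement and curve $t\mapsto w(mt/n)$ has no pure $\epsilon$-equilibrium with $\epsilon\le cn-H$.
3. If $w$ is convex and $\gamma$-curved, every $\epsilon$-CCE of an integral game satisfies (13) with $\epsilon+H$ in place of $\epsilon$. Here $\nu^*$ is a pure equilibrium of the divisible version.

*Proof.* Round all the strategies of a divisible pure $\epsilon$-equilibrium. By Lemma 1, principal $i$ loses at most $H$ from its own rounding, and nothing from that of the others. The value of any deviation rises by at most $(k-1)H$. So the result is a pure $(\epsilon+kH)$-equilibrium. With Theorem 1 this gives part 1.

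Conversely, rounding a deviation costs at most $H$. So an $\epsilon$-CCE of the integral game is an $(\epsilon+H)$-CCE of the divisible game. This gives part 3.

The divisible version of the game in part 2 is $\Gamma_m$, with masses and utilities multiplied by $n/m$. So Theorem 1 gives part 2, with $c=\epsilon_m/m$. ∎

For example, $w(t)=(1+t)^{-\alpha}$ with $0<\alpha<1$ is $\gamma$-curved with $\gamma$ of order $N^{-\alpha}$. Fix $k$. Then every $kH$-CCE of the integral game has expected distance $o(N)$ from $\nu^*$, uniformly over budgets and initial scores.

**Theorem 4.** Given an integral game with rational data and convex weights, Algorithm 2 finds a pure $(k+4)w_1$-equilibrium. It can be implemented in polynomial time.

*Proof.* By (4), the vector $v$ is a supergradient of $u_i$ on the grid polytope. Consider projected gradient ascent with step $\eta$, on a convex set of diameter $d$, with supergradients of norm at most $L$. After $R$ rounds its average regret is at most $d^2/(2\eta R)+\eta L^2/2$ [22]. Here $d^2\le2N$ and $L^2\le2N^3H^2$, so this is at most $H/(4k)$.

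To keep the numbers short, round down the coordinates with $l\ge1$ after each projection, and move the remainder to $l=0$. This stays in the polytope. A displacement of norm $\zeta$ changes each squared distance in the regret analysis by at most $2d\zeta$, and so adds at most $d\zeta/\eta$ to the average regret. Hence $O(\log N)$ bits per coordinate keep the average regret at most $H/(2k)$.

By Proposition 5, the average profile is a pure $(H/2)$-equilibrium of the grid game. Allowing deviations off the grid adds $3H$, by Proposition 3. Rounding adds $kH$, as in Theorem 3. Finally, the differences $w_t-\int_{t-1}^tw$ are non-negative and sum to at most $H/2$, so restoring the given weights adds $H/2$. The total is $(k+4)H$.

The number of rounds and the number of grid scores are polynomial. The function $w$ is piecewise linear, and $G$ is piecewise linear in $\tau$, so $v$ is rational and computable in polynomial time. Each projection is a convex quadratic program, solvable in polynomial time [9]. ∎

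### 4.6 Closed-Form Solutions

With convex attention there is a simple strategy with a strong guarantee, namely to make scores an affine function of attention.

**Proposition 8.** Let $w$ be convex and non-constant, in a divisible game. Suppose the total score of the owners other than $i$ cannot exceed $Z$. Put $s=B_i/(B_i+Z)$, and let $0<L\le m_i/s$. Let
$$x(p)=\lambda\,[w(p/s)-w(L)]^+,$$
with $\lambda$ chosen so that $\int x=B_i$. Then the strategy with score function $\max(x,r_i)$ always earns at least
$$sW(L)+\int_{sL}^{m_i}w(p+M-m_i)\,dp .$$

*Proof.* Let $q(p)$ be the mass of other owners' entries with score at least $x(p)$. On $(0,sL)$ we have $|x'(p)|=(\lambda/s)\,\omega(p/s)$ almost everywhere. Also $\int_0^{sL} p\,|x'|\,dp=B_i$ and $\int_0^{sL} q\,|x'|\,dp\le Z$. Therefore
$$\int_0^{sL}\omega(p/s)\Big[q(p)-\frac{1-s}s\,p\Big]dp\le0 .$$
The tangent inequality for $w$ at $p/s$ now gives
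$$\int_0^{sL}w(p+q(p))\,dp\ge\int_0^{sL}w(p/s)\,dp=sW(L).$$
For $p>sL$ use $q(p)\le M-m_i$, and apply (2). ∎

**Example 1.** Two principals start from zero scores, with no complement, and $w$ is convex and strictly decreasing on $[0,M]$.

*Solution:* Let $s_i=B_i/(B_1+B_2)$, and number the principals so that $L=m_1/s_1\le m_2/s_2$. Proposition 8 guarantees them $s_1W(L)$ and $s_2W(L)+W(M)-W(L)$. These sum to $W(M)$, so the two strategies form an equilibrium.

They share the same $\lambda$. So every part of the top $L$ is divided in the ratio $B_1:B_2$, and the remaining positions go to principal 2. For linear $w$ and $m_1=m_2$, this is the General Lotto solution [8, 17]. The same ownership thus arises for all these curves, and only the scores depend on $w$.

This example also shows that Theorem 2 fails for linear attention. Take $m_i=B_i=1$ and $w(t)=(2-t)^+$, for which the equilibrium distribution is uniform on $[0,2]$. Let each principal independently draw $U$ uniformly from $[0,1]$, and put half its entries at each of $1\pm U$. Utilities are affine in each strategy, so this is a mixed equilibrium. In it, the top quarter of the list almost surely belongs to a single principal.

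**Example 2.** There are $k$ principals with total budget $B$, and the initial scores of all owners sum to $A$. Attention is convex and non-constant, and vanishes from position $L$ on. Every principal has $m_i\ge L$.

*Solution:* Apply Proposition 8 to each principal, with $Z=B-B_i+A$. Total attention is at most $W(L)$, so in every CCE
$$\frac{B_i}{B+A}\le\frac{\mathbb E\,u_i}{W(L)}\le\frac{B_i+A}{B+A}.$$
When $A=0$, sorting by score divides attention exactly as Tullock's lottery [19] does. When budgets are large relative to initial scores, it does so approximately.

## 5 Discussion

### 5.1 Conclusion

For divisible entries, competitive reinforcement is guaranteed a pure equilibrium exactly when attention is convex or a top-$K$ list. Under strict convexity, budgets and initial scores determine the ownership of the ranking, however the principals randomize or correlate their equilibrium play. For indivisible entries, the same two families separate bounded from linearly growing incentives to deviate.

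### 5.2 Shaping Attention

A platform influences its attention curve through its layout, and the two stable families differ in robustness. Averages of convex curves are convex, so stability survives a population of users with different convex curves. It does not survive a population that reads top lists of two different lengths. Likewise, the logarithmic discount of [7], in the form $1/\log(2+t)$, is stable, while its truncation at any position $K$ is not.

Our results have limits. An unstable curve has some games without pure equilibria, but it may have others with them, and we do not describe its mixed equilibria. Theorem 2 concerns ownership and does not claim that scores are unique, and we have not optimized its exponent. The additive bounds for integral games say little when a few top positions take a constant share of all attention. That regime is closer to Colonel Blotto games with few battlefields [6], and needs other methods.
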